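# A sharp kernel condition for an interior cutting method for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Anh, Tuan and Long solve pseudomonotone equilibrium problems on polyhedra by an interior proximal step, an Armijo linesearch and a sublevel-set cut, followed by a Euclidean projection of the starting point. We determine exactly when the last operation can be replaced by a projection of the current point in the same interior distance, with a damping factor $\tau\in(0,1]$. For the entropy-quadratic and logarithmic-quadratic distances with weight $\mu$, the resulting method converges on all solvable, continuous, pseudomonotone problems that are convex in the second variable if and only if $\tau(1+\mu)\le2$. Beyond this threshold we construct, for every choice of the other parameters, two examples. The first is an attracting cycle for the variational inequality of a smooth strongly convex function on $\mathbb R^4_+$. The second is a solvable pseudomonotone problem on $\mathbb R^5_+$ on which the iterates grow geometrically from an open set of starting points. The convergence criterion and the cycle extend to general strongly convex $C^3$ barrier kernels.

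**MSC:** 65K10; 90C25; 90C33

**Keywords:** equilibrium problem; pseudomonotone; interior proximal function; cutting method; attracting cycle

## 1 Introduction

Let $C\subseteq\mathbb R^n$ be closed and convex, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem $\mathrm{EP}(f,C)$ of Blum and Oettli [1] asks for $x^*\in C$ with
$$f(x^*,y)\ge0\quad\forall y\in C.$$
We write $\mathrm{Sol}(f,C)$ for its solution set. The variational inequality of a map $F$ is the case
$$f(x,y)=\langle F(x),y-x\rangle.\tag{1.1}$$
We use the conditions of [2], without the subdifferentiability required there:

- **A₁.** $C=\{x:Ax\le b\}$, where $A$ is a $p\times n$ matrix of rank $n$, and $\operatorname{int}C=\{x:Ax<b\}\neq\emptyset$.
- **A₂.** Each function $f(x,\cdot)$ is convex.
- **A₃.** $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **A₄.** $f$ is jointly continuous.
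- **A₅.** A solution exists.

Put $l(x)=b-Ax$. Interior proximal methods replace the squared Euclidean distance by
$$D(x,y)=\sum_{i=1}^p l_i(y)^2\,\varphi\Big(\frac{l_i(x)}{l_i(y)}\Big),\qquad x\in C,\ y\in\operatorname{int}C.\tag{1.2}$$
The usual kernels are the entropy-quadratic and the logarithmic-quadratic ones,
$$\varphi(t)=\tfrac12(t-1)^2+\mu(t\log t-t+1),\qquad \varphi(t)=\tfrac12(t-1)^2+\mu(t-1-\log t),\tag{1.3}$$
with $\mu>0$.

Distances of the form (1.2) were developed by Auslender, Teboulle and Ben-Tiba [3, 4] and generalized by Silva and Eckstein [5]. Auslender and Teboulle [6] gave interior projection-like methods for monotone variational inequalities, and pseudomonotone problems were treated in [7–10]. The standard analysis uses a three-point inequality, which requires the quadratic part of the kernel to dominate. This accounts for the customary assumption $\mu\in(0,1)$. These works give sufficient conditions for convergence. Failure of the three-point inequality does not by itself show that a method fails.

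Anh, Tuan and Long [2] use the first kernel in (1.3), with $\mu\in(0,1)$, in a method that needs neither Lipschitz-type constants nor subgradients. A linesearch produces a point $z^k$ and the cut $C_k=\{v\in C:f(z^k,v)\le0\}$. The next iterate is the Euclidean projection of $x^0$ onto the intersection of $C_k$ with an additional half-space. That projection can land on the boundary of $C$, where (1.2) is not defined (Remark 3.2). It is natural to discard the additional half-space, to project the current point as in [11, 12], and to measure the projection by $D$.

Our purpose is to find exactly how far this improvement is possible. We allow a damping factor $\tau\in(0,1]$ and prove the following for both kernels in (1.3).

- If $\tau(1+\mu)\le2$, the method converges under A₁–A₅. Under A₁–A₄, its iterates are bounded exactly when a solution exists.
- If $\tau(1+\mu)>2$, it has an attracting cycle on a problem (1.1) on $\mathbb R^4_+$ in which $F$ is the Lipschitz gradient of a strongly convex function.
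- If $\tau(1+\mu)>2$, its iterates can tend to infinity geometrically under A₁–A₅. Divergence then no longer certifies that the problem is unsolvable, as it does in [2, Theorem 3.5].

In particular, the exact range for the undamped method is $0<\mu\le1$. To our knowledge, no necessary and sufficient kernel condition was known for a cutting method based on (1.2). The negative results concern the modified method, not the Euclidean projection step of [2].

Section 2 states the algorithm and the condition for a general kernel. Section 3 proves that the condition is sufficient, and Section 4 contains the counterexamples.

## 2 Proposed algorithm

By a *kernel* we mean a function $\varphi\in C^3(0,\infty)$ with
$$\varphi(1)=\varphi'(1)=0,\qquad \varphi''\ge1,\qquad \lim_{t\downarrow0}\varphi'(t)=-\infty.$$
We set $\varphi(0)=\lim_{t\downarrow0}\varphi(t)$, possibly infinite, and
$$\kappa=\varphi''(1),\qquad g(s,t)=s\varphi'(t/s)\quad(s,t>0).$$
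For $x,w\in\operatorname{int}C$ and $v\in C$, the gradient of $D$ in its first argument satisfies
$$\langle\nabla_1D(w,x),w-v\rangle=\sum_i\big(l_i(w)-l_i(v)\big)\,g\big(l_i(x),l_i(w)\big).\tag{2.1}$$
Let $\bar A$ be an invertible $n\times n$ submatrix of $A$.

**Algorithm 2.1** Take $x^0\in\operatorname{int}C$, $\beta>0$, $0<\sigma<\sigma_0:=\beta/(2\|\bar A^{-1}\|^2)$, $\gamma\in(0,1)$ and $\tau\in(0,1]$.

*Step 1.* Compute
$$y^k=\arg\min\Big\{f(x^k,y)+\frac\beta2D(y,x^k):y\in C\Big\},\qquad r^k=x^k-y^k.$$
Stop if $r^k=0$. Otherwise let $m_k$ be the least integer $m\ge0$ with
$$f(x^k-\gamma^mr^k,y^k)\le-\sigma\|r^k\|^2,\tag{2.2}$$
and put $z^k=x^k-\gamma^{m_k}r^k$.

*Step 2.* With $C_k=\{v\in C:f(z^k,v)\le0\}$, compute
$$w^k=\arg\min\{D(w,x^k):w\in C_k\},\qquad x^{k+1}=x^k+\tau(w^k-x^k).$$

Step 1 and the cut are those of [2]. The condition that governs convergence is
$$0\le\kappa(t-1)-\varphi'(t)\le\kappa\Big(1-\frac\tau2\Big)\frac{(t-1)^2}{t}\qquad\forall t>0.\tag{K}$$
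For $\tau=1$ it reads $\frac\kappa2(t-\frac1t)\le\varphi'(t)\le\kappa(t-1)$. Two-sided bounds of this type serve as sufficient conditions for proximal point methods in [4, 5].

**Lemma 2.2** *For either kernel in (1.3), condition (K) is equivalent to $\tau(1+\mu)\le2$.*

*Proof* Here $\kappa=1+\mu$. The middle term of (K) is $\mu(t-1-\log t)$ for the first kernel and $\mu(t-1)^2/t$ for the second. We have $0\le t-1-\log t\le(t-1)^2/t$, and the ratio of the last two quantities tends to 1 as $t\to\infty$. In both cases, therefore, (K) means $\mu\le(1+\mu)(1-\tau/2)$. □

Define
$$E_1(s,t)=\kappa(t-s)-g(s,t),\qquad E_0(s,t)=\kappa\Big(1-\frac\tau2\Big)(t-s)^2-tE_1(s,t).$$
The left inequality in (K) says $E_1\ge0$, and the right one says $E_0\ge0$. With $s^+=s+\tau(t-s)$, expansion gives, for every real $u$,
$$(t-u)g(s,t)=\frac{\kappa}{2\tau}\big[(s^+-u)^2-(s-u)^2\big]+E_0(s,t)+uE_1(s,t).\tag{2.3}$$
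Taylor's formula gives a constant $c_0$ such that
$$|E_0(s,t)|+s|E_1(s,t)|\le c_0(t-s)^2\qquad\text{if }\tfrac12\le t/s\le2.\tag{2.4}$$

## 3 Convergence results

The first lemma does not use (K).

**Lemma 3.1** *Under A₁, A₂ and A₄, Algorithm 2.1 is well defined, and all its points lie in $\operatorname{int}C$. Moreover,*
$$f(x^k,v)-f(x^k,y^k)\ge\frac\beta2\langle\nabla_1D(y^k,x^k),y^k-v\rangle\quad\forall v\in C,\tag{3.1}$$
$$f(x^k,y^k)\le-\sigma_0\|r^k\|^2.\tag{3.2}$$
*If $r^k=0$, then $x^k$ is a solution. Otherwise $m_k\ge1$ and*
$$f(z^k,x^k)\ge\gamma^{m_k}\sigma\|r^k\|^2.\tag{3.3}$$

*Proof* Let $x^k\in\operatorname{int}C$. The function $D(\cdot,x^k)$ is lower semicontinuous and strongly convex. At a boundary point where it is finite, its derivative toward any interior point is $-\infty$. Hence its sum with a continuous convex function has a unique minimizer on any closed convex subset of $C$ that meets $\operatorname{int}C$, and this minimizer lies in $\operatorname{int}C$.

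This applies to $y^k$, and (3.1) is the optimality condition. Taking $v=x^k$ and using $(t-s)g(s,t)\ge(t-s)^2$ gives $f(x^k,y^k)\le-\frac\beta2\|Ar^k\|^2$, which implies (3.2). If $r^k=0$, then (3.1) says that $x^k$ is a solution.

Let $r^k\ne0$. By (3.2) and continuity, (2.2) holds for large $m$. It fails for $m=0$ because $f(y^k,y^k)=0$. Inequality (3.3) follows from
$$0=f(z^k,z^k)\le(1-\gamma^{m_k})f(z^k,x^k)+\gamma^{m_k}f(z^k,y^k).$$
Finally, $y^k\in C_k\cap\operatorname{int}C$, so $w^k$ exists and both $w^k$ and $x^{k+1}$ are interior. □

**Remark 3.2** The Euclidean step of [2] does not preserve interiority. Take $C=\mathbb R^2_+$, $F\equiv(1,1)$ in (1.1), and $x^0=(\eta,1)$. Both components of $r^0$ are positive, and the second does not depend on $\eta$. By (3.2), test (2.2) holds once $1-\gamma^m\ge\sigma/\sigma_0$. Thus $0<S:=z^0_1+z^0_2\le1-\eta$ for small $\eta$. The next iterate of [2] is the Euclidean projection of $x^0$ onto $\{v\ge0:v_1+v_2\le S\}$. This is the boundary point $(0,S)$, which is not a solution.

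The next estimate is a damped form of the three-point inequality of [3, 4].

**Lemma 3.3** *Assume A₁, A₂, A₄ and (K). For every $v\in C_k$,*
$$\|l(x^{k+1})-l(v)\|^2\le\|l(x^k)-l(v)\|^2-\tau\sum_i\min\Big\{1,\frac{l_i(v)}{l_i(w^k)}\Big\}\big(l_i(w^k)-l_i(x^k)\big)^2.\tag{3.4}$$

*Proof* For $u\ge0$, condition (K) gives
$$E_0+uE_1\ge\min\{1,u/t\}(E_0+tE_1)\ge\frac\kappa2\min\{1,u/t\}(t-s)^2.$$
Optimality of $w^k$ gives $\langle\nabla_1D(w^k,x^k),w^k-v\rangle\le0$. Now apply (2.1) and (2.3). □

**Theorem 3.4** *Assume A₁–A₄ and (K), and suppose that Algorithm 2.1 does not stop. If $\mathrm{Sol}(f,C)\ne\emptyset$, then $\{x^k\}$ converges to a solution. Otherwise $\{x^k\}$ is unbounded.*

*Proof* By A₃, every solution belongs to every $C_k$. So (3.4) shows that $\{x^k\}$ is bounded when a solution exists. It remains to prove that a bounded sequence $\{x^k\}$ converges to a solution.

Clearly $\{w^k\}$ is then bounded. If $\|r^k\|>1$, convexity and (3.2) give
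$$f\big(x^k,x^k-r^k/\|r^k\|\big)\le-\sigma_0\|r^k\|.$$
The left side is bounded by A₄. Hence $\{y^k\}$ and $\{z^k\}$ are bounded as well.

We claim that $w^k-x^k\to0$ along a subsequence. Let $Z$ be the closed convex hull of $\{z^k\}$, which is compact. Since $f$ is continuous, convex in its second argument and zero on the diagonal, Ky Fan's inequality [13] provides $v\in Z$ with $f(v,\cdot)\ge0$ on $Z$. By A₃, $v\in C_k$ for all $k$. Put $J=\{i:l_i(v)=0\}$. Summing (3.4) yields
$$l_i(w^k)-l_i(x^k)\to0\qquad(i\notin J).\tag{3.5}$$
This proves the claim if $J=\emptyset$.

Otherwise, the affine function $\sum_{i\in J}l_i$ is positive at each $z^k$ and vanishes at $v\in Z$. It therefore tends to zero along a subsequence of $\{z^k\}$. Since $l(z^k)\ge(1-\gamma)l(x^k)$, we have $l_i(x^k)\to0$ for $i\in J$ along the same subsequence. There, (3.4) and (3.5) give
$$\sum_{i\in J}l_i(x^{k+1})^2\le\sum_{i\in J}l_i(x^k)^2+o(1)\to0.$$
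Thus $l(x^{k+1})-l(x^k)\to0$ along the subsequence, and the claim follows.

Pass to a further subsequence on which $x^k\to\bar x$, $y^k\to\bar y$, $z^k\to\bar z$ and $\gamma^{m_k}\to\bar\gamma$.

*Case 1.* $\bar\gamma>0$. From $f(z^k,w^k)\le0$ we get $f(\bar z,\bar x)\le0$. Then (3.3) forces $\bar y=\bar x$.

*Case 2.* $\bar\gamma=0$. The failure of (2.2) at $m_k-1$ gives $f(\bar x,\bar y)\ge-\sigma\|\bar x-\bar y\|^2$. By (3.2) and $\sigma<\sigma_0$, again $\bar y=\bar x$.

For any $y\in C$, relations (3.1), (2.1), (2.3) and (K) give
$$f(x^k,y)-f(x^k,y^k)\ge\frac{\beta\kappa}{4\tau}\Big(\|A(x^k-\tau r^k-y)\|^2-\|A(x^k-y)\|^2\Big).$$
In the limit, $f(\bar x,y)\ge0$. So $\bar x$ is a solution, and (3.4) with $v=\bar x$ shows that the whole sequence converges to it. □

## 4 Counterexamples on the nonnegative orthant

In this section $C=\mathbb R^n_+$, $l(x)=x$, and $f$ has the form (1.1). The kernel and the parameters $\beta,\sigma,\gamma,\tau$ are arbitrary but fixed. Write
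$$G(x,w)=\nabla_1D(w,x)=\big(g(x_i,w_i)\big)_{i=1}^n.$$
The points $y$ and $w$ computed from $x$ are characterized by
$$F(x)=-\frac\beta2G(x,y),\tag{4.1}$$
$$G(x,w)=-\nu F(z),\qquad\nu>0,\qquad\langle F(z),w-z\rangle=0.\tag{4.2}$$

We first turn the failure of (K) into a closed scalar path.

**Lemma 4.1** *Suppose that (K) fails. Then there are $u>0$, $N\ge4$ and positive numbers $s_0,\dots,s_N$, $t_0,\dots,t_{N-1}$ such that*
$$s_{k+1}=s_k+\tau(t_k-s_k),\qquad s_0=s_1=s_2=s_3=s_N=u,$$
$$\sum_{k=0}^{N-1}(t_k-u)g(s_k,t_k)<0.\tag{4.3}$$
*If the right inequality in (K) fails, we can also arrange that $\sum_kE_0(s_k,t_k)<0$.*

*Proof* If the right inequality fails, choose $t_*$ with $E_0(1,t_*)<0$ and take $u$ small. Otherwise choose $t_*$ with $E_1(1,t_*)<0$ and take $u$ large. In both cases $E_0(1,t_*)+uE_1(1,t_*)<0$.

Let the path rest at $u$ for three steps, move to 1 in $M$ equal increments, make one step with $(s,t)=(1,t_*)$, and return to $u$ in $M$ equal increments. On the $2M$ small steps, $s$ stays in a compact subset of $(0,\infty)$ and $t-s=O(1/M)$. So $t>0$ for large $M$, and by (2.4) these steps contribute $O(1/M)$ to the sums of $E_0$ and $E_1$. Sum (2.3) along the path. The squares cancel, and both assertions follow for large $M$. □

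The main task is to make the algorithm follow this path on a strongly monotone problem. We add three coordinates. In two of them the iterates barely move, but the points $z^k$ are far away, which lets us put the cuts in an order compatible with convexity. In the third, $y^k$ is very close to the boundary, which lets $F(x^k)$ be arbitrarily large while $r^k$ stays bounded. The interpolation of ordered gradient data by a smoothed maximum follows an idea from revealed preference theory [14, 15].

**Theorem 4.2** *Suppose that (K) fails. There is a strongly convex $\Phi\in C^2(\mathbb R^4)$, with $F=\nabla\Phi$ Lipschitz and $F(x)-x$ bounded, for which Algorithm 2.1 on $\mathbb R^4_+$ has a nonconstant periodic orbit containing no solution. All starting points in some nonempty open set are attracted to this orbit.*

*Proof* Take the path of Lemma 4.1 and put $g_k=g(s_k,t_k)$, so that $g_0=g_1=g_2=0$. We will choose a large $P$, a small $\varepsilon$ and a large $T$, in this order.

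*(a) The cycle.* By (4.3), there are pairwise distinct numbers $\alpha_1,\dots,\alpha_{N-1}$ with
$$\alpha_k>(t_k-u)g_k,\qquad\sum_{k=1}^{N-1}\alpha_k=0.$$
Define vectors in $\mathbb R^3$ by
$$d^0=(0,\,1-N,\,4-2N),\qquad d^k=(\alpha_k,1,1)\ \ (k=1,2),\qquad d^k=(\alpha_k,1,2)\ \ (3\le k<N).$$
Their sum is zero. The vectors $d^0,d^1,d^2$ are independent, since $\alpha_1\ne\alpha_2$ and $N\ne3$. Put
$$\tilde x^k=(\varepsilon^{-2},\varepsilon^{-2},1)+\frac{\varepsilon\tau}{\kappa}\sum_{j<k}d^j,\qquad x^k=(s_k,\tilde x^k),\qquad w^k=\Big(t_k,\ \tilde x^k+\frac\varepsilon\kappa d^k\Big).$$
For small $\varepsilon$ these points are positive. They satisfy $x^{k+1}=x^k+\tau(w^k-x^k)$ and $x^N=x^0$. The fourth coordinates of $x^0,\dots,x^{N-1}$ are distinct and tend to 1 as $\varepsilon\to0$. Also,
$$G^k:=G(x^k,w^k)=\big(g_k,\ \varepsilon d^k+o(\varepsilon)\big).\tag{4.4}$$

*(b) Stability for fixed cuts.* Let $\Pi_k(x)$ minimize $D(\cdot,x)$ on
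$$\{v\ge0:\langle G^k,v-w^k\rangle\ge0\},\tag{4.5}$$
and put $S_k(x)=x+\tau(\Pi_k(x)-x)$. Apply the implicit function theorem to the equations $G(x,w)=\nu G^k$, $\langle G^k,w-w^k\rangle=0$ at $(x,w,\nu)=(x^k,w^k,1)$. It shows that $\Pi_k$ is $C^1$ near $x^k$, with $\Pi_k(x^k)=w^k$ and
$$\Pi_k'(x^k)=\Big(I-\frac{\Lambda^{-1}G^k(G^k)^T}{(G^k)^T\Lambda^{-1}G^k}\Big)\Lambda^{-1}\Gamma.$$
Here $\Lambda=\operatorname{diag}(\varphi''(\lambda_i))$, $\Gamma=\operatorname{diag}(\lambda_i\varphi''(\lambda_i)-\varphi'(\lambda_i))$ and $\lambda_i=w^k_i/x^k_i$.

Let $\varepsilon\to0$. Then $\lambda_2,\lambda_3,\lambda_4\to1$, and $G^k/\|G^k\|$ tends to a unit vector $v^k$. If $g_k\ne0$, then $v^k=\pm e_1$. If $g_k=0$, then $\lambda_1=1$ and $v^k=(0,d^k)/\|d^k\|$. In both cases
$$S_k'(x^k)\to I-\tau v^k(v^k)^T.$$
Each limit matrix fixes the vectors orthogonal to $v^k$ and strictly shortens all others. Some $g_k$ is nonzero and $d^0,d^1,d^2$ are independent, so the $v^k$ span $\mathbb R^4$. The product of the limit matrices therefore has norm less than 1. For small $\varepsilon$, the map $S=S_{N-1}\circ\dots\circ S_0$ thus satisfies
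$$S(x^0)=x^0,\qquad\|S'(x^0)\|<1.\tag{4.6}$$

*(c) The linesearch points.* Let $P_0=1$, and $P_k=P$ for $k\ge1$. For parameters $\theta_k\in[0,\frac12]$, put
$$z^k=\big(s_k,\ \varepsilon^{-2}+P_k/\varepsilon,\ \varepsilon^{-2}+Q_k/\varepsilon,\ (1-\gamma)x^k_4+\gamma\theta_k\big),$$
where $Q_k$ is determined by
$$\langle G^k,z^k-w^k\rangle=0.\tag{4.7}$$
This is possible because $G_3^k\ne0$, and $Q_k$ depends continuously on $\theta_k$. By (4.4), as $\varepsilon\to0$ and uniformly in the $\theta_k$,
$$Q_0\to0,\qquad Q_k\to-\alpha_kP+g_k(t_k-s_k)\quad(k\ge1).$$
Consequently, for $j,k\ge1$,
$$\langle G^k,z^0-z^k\rangle\to\alpha_k-(t_k-u)g_k>0,$$
$$\langle G^k,z^j-z^k\rangle\to(\alpha_k-\alpha_j)P+g_k(s_j-t_k)+g_j(t_j-s_j).$$
Fix $P$ so large that the last limit is positive whenever $\alpha_j<\alpha_k$.

Now form a list $\zeta^1,\dots,\zeta^{2N}$: first $z^0$, then the other $z^k$ by increasing $\alpha_k$, then the $x^k$ by increasing fourth coordinate. Set $\eta^i=-G^k$ if $\zeta^i=z^k$, and $\eta^i=e_4$ if $\zeta^i=x^k$. For small $\varepsilon$ and all $\theta_k=0$, we have
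$$\langle\eta^i,\zeta^j-\zeta^i\rangle<0\qquad(j<i).\tag{4.8}$$
When $\zeta^i=z^k$, this follows from the two limits above. When $\zeta^i=x^k$, it follows from the ordering and from $x^k_4\to1$, $z^j_4\to1-\gamma$.

For $\theta_k>0$ and $x$ near $x^k$, define
$$Y_k(x)=x+\frac{z^k-x}{\gamma},\qquad F_k(x)=-\frac\beta2G(x,Y_k(x)),\qquad y^k=Y_k(x^k).$$
We have $y^k_i/x^k_i\to1$ for $i\le3$, and $y^k_4=\theta_k$. So $y^k>0$ and $F_k$ is well defined near $x^k$ for small $\varepsilon$. Its $i$th component depends only on $x_i$, and has at $x^k$ the derivative
$$\frac\beta2\Big[\frac{z_i^k}{\gamma x_i^k}\varphi''\Big(\frac{y_i^k}{x_i^k}\Big)-\varphi'\Big(\frac{y_i^k}{x_i^k}\Big)\Big].\tag{4.9}$$
For $i\le3$ this tends to $\beta\kappa/(2\gamma)$, uniformly in $\theta_k$. For $i=4$ it is positive because $y_4^k<x_4^k$. Fix $\varepsilon$ so small that (4.6) and (4.8) hold and that, for all $\theta_k\in(0,\frac12]$, the points $y^k$ and the numbers (4.9) are positive.

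*(d) The function $\Phi$.* If $\zeta^i=z^k$, put $V^i=-T^iG^k$. If $\zeta^i=x^k$, define $\theta_k$ by
$$-\frac\beta2g(x^k_4,\theta_k)=T^i,$$
and put $V^i=F_k(x^k)$. As $T\to\infty$, every $\theta_k$ tends to 0 and $T^{-i}V^i\to\eta^i$. Define
$$q_i(x)=T^{i-1/2}+\langle V^i,x-\zeta^i\rangle+\tfrac12\|x-\zeta^i\|^2.$$
If $j<i$, then $q_i(\zeta^j)\to-\infty$ by (4.8). If $j>i$, then $q_i(\zeta^j)=O(T^i)=o(T^{j-1/2})$. Hence, for large $T$,
$$q_j(\zeta^j)>q_i(\zeta^j)+2\qquad(i\ne j).\tag{4.10}$$
When $\zeta^i=z^k$, equation (4.7) gives
$$\langle V^i,y^k-z^k\rangle=-\frac{1-\gamma}{\gamma}\,T^i\langle G^k,w^k-x^k\rangle\to-\infty,$$
because $\langle G^k,w^k-x^k\rangle\ge\|w^k-x^k\|^2>0$. The points $y^k$ stay bounded. Fix $T$ so that (4.10) holds and, for all such $i$ and $k$,
$$\langle V^i,y^k-z^k\rangle<-\sigma\|x^k-y^k\|^2.\tag{4.11}$$

If $\zeta^i=z^k$, let $\tilde q_i=q_i$. If $\zeta^i=x^k$, let $\tilde q_i$ be a separable $C^2$ function with the same value and gradient at $x^k$ as $q_i$, and with second derivatives chosen as follows. In each coordinate, the second derivative equals the derivative of the corresponding component of $F_k$ near $x^k$. It equals 1 outside a short interval, and is a continuous convex combination of the two in between.

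Then $\nabla\tilde q_i=F_k$ near $x^k$. If the intervals are short enough, these second derivatives are positive, by (4.9), and $|\tilde q_i-q_i|\le1$ at all points of the list. Every $\tilde q_i$ is strongly convex, and $\tilde q_i-\frac12\|\cdot\|^2$ has bounded first and second derivatives.

Let $\mathcal M$ be the convolution of $a\mapsto\max_ia_i$ with a smooth even probability density supported in $[-\frac12,\frac12]^{2N}$. This function is smooth, convex and nondecreasing in each variable, with bounded first and second derivatives. It satisfies $\mathcal M(a+c\mathbf 1)=\mathcal M(a)+c$, and $\mathcal M(a)=a_j$ whenever $a_j>a_i+1$ for all $i\neq j$. Put
$$\Phi=\mathcal M(\tilde q_1,\dots,\tilde q_{2N}).$$
The Hessian of $\Phi$ dominates a convex combination of the Hessians of the $\tilde q_i$, so $\Phi$ is strongly convex. The function
$$\Phi-\tfrac12\|\cdot\|^2=\mathcal M\big(\tilde q_1-\tfrac12\|\cdot\|^2,\dots,\tilde q_{2N}-\tfrac12\|\cdot\|^2\big)$$
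has bounded first and second derivatives. Thus $F=\nabla\Phi$ is Lipschitz and $F(x)-x$ is bounded. By (4.10), $\Phi=\tilde q_i$ near $\zeta^i$.

*(e) The iteration.* Let $x$ be close to $x^k$. Then $F(x)=F_k(x)$, so by (4.1) Step 1 returns $y=Y_k(x)\ne x$. The trial point for $m=1$ is $x+\gamma(y-x)=z^k$. It is accepted by (4.11) and continuity, while $m=0$ is always rejected. Since $F(z^k)$ is a positive multiple of $-G^k$, equation (4.7) shows that the cut is (4.5). The next iterate is therefore $S_k(x)$.

So $x^0,\dots,x^{N-1}$ is a periodic orbit, and by (4.6) it attracts a neighborhood of $x^0$. None of its points is a solution, because they are interior and $F(x^k)\ne0$. □

The problem just constructed satisfies A₁–A₅, its unique solution being the minimizer of $\Phi$ on $\mathbb R^4_+$. Theorem 3.4 and Lemma 2.2 now give the exact criterion.

**Corollary 4.3** *Fix a kernel and $\tau\in(0,1]$. Algorithm 2.1 stops at or converges to a solution, for all problems satisfying A₁–A₅, all interior starting points and all admissible $\beta,\sigma,\gamma$, if and only if (K) holds. For the kernels (1.3), this is the case if and only if $\tau(1+\mu)\le2$.*

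We next show that above this threshold the iterates need not even be bounded.

**Theorem 4.4** *Suppose that the right inequality in (K) fails, as it does for the kernels (1.3) when $\tau(1+\mu)>2$. There is a variational inequality on $\mathbb R^5_+$ satisfying A₁–A₅, and there are $c>0$ and $\rho>1$, such that the iterates of Algorithm 2.1 satisfy*
$$\|X^k\|\ge c\rho^k\|X^0\|\qquad\forall k\ge0$$
*for every starting point $X^0$ in some nonempty open cone.*

*Proof* Carry out the preceding construction with a path satisfying $\sum_kE_0(s_k,t_k)<0$. By (2.4), the other three coordinates contribute $O(\varepsilon^2)$ to the corresponding sum. So $\varepsilon$ can be chosen such that
$$\sum_{k=0}^{N-1}\sum_{i=1}^4E_0(x_i^k,w_i^k)<-2\delta\tag{4.12}$$
for some $\delta>0$.

Choose compact neighborhoods $U_k$ of $x^k$ on which part (e) applies, with strict inequality in (2.2). Choose a closed ball $B$ about $x^0$ so small that $S(B)\subset\operatorname{int}B$, and that the first $N$ steps from any point of $B$ pass through the interiors of the $U_k$ and satisfy (4.12). Let $L$ exceed the norms of all the $z^k$ and of all points of the $U_k$. Put $\chi(\xi)=L/\max\{L,\|\xi\|\}$.

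*(a) The problem.* Let $R>0$. For $X=(x,\omega)\in\mathbb R^4_+\times\mathbb R_+$ with $\omega>0$, put $\xi=Rx/\omega$ and
$$\hat F(X)=\frac\omega R\chi(\xi)\Big(F(\xi),\,-\frac{\langle F(\xi),\xi\rangle}{R}\Big).$$
Set $\hat F(x,0)=(0,-L\|x\|/R)$. Since $F(\xi)-\xi$ is bounded, $\hat F(x,\omega)=\hat F(x,0)+O(\omega)$ uniformly in $x$. Thus $\hat F$ is continuous. It is positively homogeneous of degree one, it satisfies $\langle\hat F(X),X\rangle=0$, and the origin is a solution.

To check A₃, suppose that $\langle\hat F(X),X'\rangle\ge0$. We must show that $\langle\hat F(X'),X\rangle\le0$. If $\omega,\omega'>0$, this follows from the monotonicity of $F$ and the identity
$$\langle\hat F(X),X'\rangle=\frac{\omega\omega'}{R^2}\chi(\xi)\langle F(\xi),\xi'-\xi\rangle.$$
If $\omega'=0$, then $\langle\hat F(X'),X\rangle=-L\|x'\|\omega/R\le0$. If $\omega=0<\omega'$, the hypothesis forces $X=0$. Hence A₁–A₅ hold. By homogeneity, the iteration commutes with multiplication by positive scalars.

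*(b) One step for large $R$.* Start from $X=(x,R)$ with $x\in U_k$, and let $R\to\infty$. All estimates below are uniform in $x$. By (4.1), Step 1 returns $(Y_k(x),R+O(1/R))$. The trial point for $m=1$ is $Z=(z^k,R+O(1/R))$, and
$$\hat F(Z)=\big(F(z^k)+o(1),\ O(1/R)\big).$$
So $Z$ is accepted for large $R$.

Define $W(\nu)$ by $G(X,W(\nu))=-\nu\hat F(Z)$. For bounded $\nu$, its fifth coordinate is $R+O(1/R)$. The strictly decreasing function $\nu\mapsto\langle\hat F(Z),W(\nu)-Z\rangle$ therefore converges locally uniformly to its four-dimensional counterpart. The latter is also strictly decreasing and has a zero, so the zeros converge. By (4.2), the projection in Step 2 and the next iterate are
$$W=(\Pi_k(x),R)+o(1),\qquad X^+=(S_k(x),R)+o(1).\tag{4.13}$$
Moreover, (4.2) gives $\langle G(X,W),W\rangle=-\nu\langle\hat F(Z),Z\rangle=0$. Identity (2.3) with $u=0$ then yields
$$\|X^+\|^2-\|X\|^2=-\frac{2\tau}{\kappa}\sum_{i=1}^5E_0(X_i,W_i).\tag{4.14}$$
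The fifth summand is $o(1)$ by (2.4).

*(c) Growth.* Start in $B\times\{R\}$ and apply (4.13) $N$ times. Before each application, rescale by a factor $1+o(1/R)$ to make the last coordinate equal to $R$. For a sufficiently large fixed $R$, the inclusion $S(B)\subset\operatorname{int}B$ shows that $X^N$ is a positive multiple of a point of $B\times\{R\}$. By (4.12) and (4.14),
$$\|X^N\|^2\ge\|X^0\|^2+\frac{2\tau\delta}{\kappa}.$$
Since $B\times\{R\}$ is bounded, $\|X^N\|\ge\rho^N\|X^0\|$ for some $\rho>1$. By (4.13), we may also assume that $\|X^k\|\ge\frac12\|X^0\|$ for $k<N$.

By homogeneity, both inequalities hold on the cone generated by $B\times\{R\}$. This cone has nonempty interior and is mapped into itself by $N$ steps. Iterating proves the theorem with $c=\rho^{-N}/2$. □

## 5 Conclusion

The Euclidean projection of the starting point in the method of Anh, Tuan and Long can be replaced by a damped interior projection of the current point, with convergence under A₁–A₅, exactly when the kernel satisfies (K). For the two standard kernels, the largest admissible factor in $(0,1]$ is $\tau=\min\{1,2/(1+\mu)\}$. Any larger factor leads to stable cycling on some strongly monotone problem in dimension four, and to geometric divergence on some solvable pseudomonotone problem in dimension five. The examples depend on the parameters of the method, and we make no claim about their conditioning. We have not determined whether these dimensions are minimal.
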